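# Dynamic Facility Location with Low Lifetime Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a *single* client must be reassigned in fully dynamic facility location with non-uniform costs. Known algorithms make few reassignments per update, but they may keep reassigning the same clients. We show that this is unavoidable. For every constant $\gamma\ge1$, the optimal number of reassignments per client for a $\gamma$-approximation grows as $T^{1/\lfloor\gamma\rfloor}$ over $T$ updates. Bounds independent of $T$ become possible at ratio $\Theta(\log N/\log\log N)$, where $N$ bounds the number of facilities and of simultaneous clients. In Euclidean spaces of any dimension, we attain this ratio while reassigning each client only $O(\log N/\log\log N)$ times, and both bounds are optimal. An update takes one approximate nearest-neighbor query and $O(\log^2N)$ further time. Finally, for every fixed budget of $R$ reassignments per client, the optimal ratio is $\Theta(N^{1/(R+2)})$.

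## 1. Introduction

Facility location is a basic model for clustering and for placing servers in a network. When clients come and go, a good solution has to change, and every change interrupts somebody's service. Work on the dynamic problem therefore tries to limit the *recourse*, which is the number of changes per update (Guo et al., 2020; Bhattacharya et al., 2022). Recently, Bhattacharya et al. (2026) obtained a constant approximation with $O(\log m)$ amortized recourse and fast updates, for $m$ facilities with non-uniform costs in a high-dimensional Euclidean space.

Their analysis gives each arriving client $O(\log m)$ tokens to pay for its moves. It is tempting to conclude that each client moves $O(\log m)$ times. However, a client's tokens are refilled from accounts funded by other clients, so a client that stays for a long time has no guarantee. This paper asks what can be promised to each client individually.

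**Problem Definition.** We are given a set $F$ of $m\ge2$ facilities in a metric space, with opening costs $f_i>0$. Each update inserts a new client or deletes an existing one. At most $n$ clients are present at any time, and an instance has *size* $N$ if $m,n\le N$. The algorithm knows $n$. When a bound involves the maximum number of updates $T$, it also knows $T$.

We maintain an assignment $\sigma$ of the present clients to facilities, and a facility is open if it serves a client. The cost is the total opening cost plus $\sum_j\operatorname{dist}(j,\sigma(j))$. An algorithm is $\gamma$-*approximate* if its cost is at most $\gamma\cdot\mathrm{OPT}$ after every update. It has *lifetime recourse* $R$ if, for every client $j$, the facility $\sigma(j)$ changes at most $R$ times between the insertion and the deletion of $j$.

Our algorithms always satisfy their lifetime bounds. Our lower bounds apply even to randomized algorithms whose two guarantees hold only in expectation on each fixed input. As is usual, opening costs lie between $1/\mathrm{poly}(N)$ and $\mathrm{poly}(N)$, and distances are at most $\mathrm{poly}(N)$. Only the logarithmic factor in Lemma A.1 uses this assumption.

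**Our Results.** For constant ratios, the dependence on $T$ is a staircase.

**Theorem 1.1.** *Fix $\gamma\ge1$ and let $k=\lfloor\gamma\rfloor$. For all sufficiently large $N$ and $T$, every $\gamma$-approximate algorithm has lifetime recourse $\Omega(T^{1/k})$. This holds on the real line with unit opening costs, even if all updates are known in advance.*

*Conversely, in every metric there is a deterministic $\gamma$-approximate algorithm, with unrestricted running time, whose lifetime recourse is $O(T^{1/k}\log N)$ if $\gamma>k$, and $O(T^{1/k}N)$ if $\gamma=k$.*

Thus a $1.99$-approximation can be forced to move one client $\Omega(T)$ times, while order $\sqrt T$ is the truth for every ratio in $[2,3)$. Our main algorithm has no dependence on $T$.

**Theorem 1.2.** *For every integer $R\ge0$, there are algorithms with lifetime recourse $R$ and the following approximation ratios.*

1. *In every metric and for every $K\ge1$, the ratio is $O\big(Kn^{1/(R+2)}+m^{1/K}(R+\log m)\big)$, against an adaptive adversary.*
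2. *In Euclidean spaces of any dimension, the expected ratio is $O\big(\sqrt{\log m}\cdot n^{1/(R+2)}+R\big)$, against an oblivious adversary.*

*An insertion reassigns no client, and a deletion reassigns at most $R$ clients. After preprocessing in expected polynomial time, an update takes $O((R+1)^2)$ worst-case time and at most one $O(1)$-approximate nearest-neighbor query to the static set $F$.*

Together with our lower bounds, this gives a phase transition.

**Theorem 1.3.** *There are constants $c_1,c_2>0$ such that the following hold for sufficiently large $N$ and update sequences of unrestricted length.*

1. *Let $\gamma\le c_1\log N/\log\log N$, and let $g(\tau)=o(\tau)$ be any function, possibly depending on $N$. Even on the line, no $\gamma$-approximate algorithm guarantees that a client staying for $\tau$ updates is reassigned at most $g(\tau)$ times.*
2. *Let $c_2\log N/\log\log N\le\gamma\le N$. In Euclidean spaces, the least lifetime recourse $R$ of a randomized $\gamma$-approximate algorithm against an oblivious adversary satisfies $R+1=\Theta(\log N/\log\gamma)$.*
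3. *For every fixed $R\ge0$, the best ratio with lifetime recourse $R$ is $\Theta(N^{1/(R+2)})$. This holds in both Euclidean and general metrics, and against both kinds of adversary.*

**Remarks.** The upper bound in Theorem 1.1 is a black-box transformation (Lemma A.1). Bhattacharya et al. (2026, Theorem 1.1) achieve any sufficiently large constant ratio $\alpha$ in $\mathbb R^d$, with $O(\log m)$ amortized recourse and $\mathrm{poly}(d)N^{O(1/\alpha)}$ amortized update time. For any constant $k$, our transformation preserves both bounds and adds lifetime recourse $O(T^{1/k}\log N)$, at ratio $2k\alpha$.

In $\mathbb R^d$, the query in Theorem 1.2 takes $\mathrm{poly}(d,\log m)$ time after polynomial preprocessing (Kushilevitz et al., 2000). In general metrics, taking $K=\log m$ and $R=\lceil\log n\rceil$ gives ratio $O(\log N)$ with lifetime and worst-case recourse $O(\log n)$.

**Some Relevant Prior Work.** To our knowledge, lifetime recourse has not been studied for this problem. The recourse bounds of Guo et al. (2020) and Bhattacharya et al. (2022; 2026) are amortized over all clients. Without deletions or reassignments, the optimal ratio is $\Theta(\log n/\log\log n)$ (Meyerson, 2001; Fotakis, 2008). Cygan et al. (2018) attain this ratio with deletions and uniform costs, but they do not bound the reassignments of a client.

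One can rerun the deterministic algorithm of Fotakis after each update, on the present clients in arrival order. A client then moves only when an older client leaves. This gives ratio $O(\log n/\log\log n)$ in every metric with lifetime recourse $n-1$. For $m=\mathrm{poly}(n)$, our Euclidean algorithm improves this recourse exponentially at the same asymptotic ratio.

The algorithms closest to ours count clients in the cells of a fixed hierarchy (Goranci et al., 2018; Guo et al., 2020). Given each client's nearest facility, Guo et al. obtain expected ratio $O(\log m)$ against an oblivious adversary, with amortized recourse polylogarithmic in the aspect ratio.

### 1.1. Our Technical Contributions

In the hierarchy of Bhattacharya et al. (2026), clients move down when a cheap cluster appears and up when their cluster shrinks. In ours, they only move up. Every cell owns a limited number of *passes*, and a client climbs through the cells containing it until it finds one with no pass left. The clients holding that cell's passes are served at larger scales, and their charges pay for its facility. When a pass holder leaves, one waiting client takes the pass and climbs further.

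The difficulty is to keep the approximation loss from being multiplied by the number of levels. We use independent, non-nested partitions at different levels. In Euclidean spaces, the expected loss from separating a client from its optimal facility is then absorbed by that client's charge at the preceding level. In general metrics, independence lets us pay for a union bound once over all levels.

Several ingredients are borrowed. Our radii are in the spirit of Mettu and Plaxton (2003). Czumaj et al. (2022) used sparse partitions for facility location, and Filtser (2020) built such partitions from exponential shifts. Lemma A.1 combines the method of Bentley and Saxe (1980) with lazy copying. Lemma 3.1 repeatedly traverses a tree like that of Fotakis (2008). Krishnaswamy et al. (2023) prove an offline recourse lower bound of a similar form for load balancing.

## 2. Our Dynamic Algorithm

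When a client $j$ arrives, we find a point $x_j\in F$ with $\operatorname{dist}(j,x_j)=O(\operatorname{dist}(j,F))$. As in Guo et al. (2020), we treat $j$ as located at $x_j$. This changes the cost of any assignment by $O(\mathrm{OPT})$.

Let $\beta$ be the smallest power of two that is at least $\max(2,n^{1/(R+2)})$. Set $w_\ell=\beta^{R+1-\ell}$ for $0\le\ell\le R+1$, so that $n\le\beta w_0$ and $w_{R+1}=1$. For each *level* $\ell\in\{0,\dots,R\}$ and each $x\in F$, define

$$r_\ell(x)=\min_{i\in F}\Big(\operatorname{dist}(x,i)+\frac{f_i}{w_\ell}\Big).$$

This is the price of serving $x$ if each opening cost were shared by $w_\ell$ clients. Let $\rho_\ell(x)$ be the largest number of the form $2^z$, $z\in\mathbb Z$, that is at most $r_\ell(x)$. The next observation follows directly from the definitions.

**Observation 2.1.** The function $r_\ell$ is $1$-Lipschitz, and $r_\ell(x)\le f_x/w_\ell$. For $\ell<R$, we have $\rho_\ell(x)\le\rho_{\ell+1}(x)\le\beta\rho_\ell(x)$.

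For every level $\ell$ and every value $\rho$ taken by $\rho_\ell$, we fix a partition $\mathcal P_{\ell,\rho}$ of $F$ into parts of diameter at most $\rho$. There are at most $m(R+1)$ such partitions. A *cell* $S$ of level $\ell$ and *scale* $\rho(S)=\rho$ is a nonempty intersection of a part of $\mathcal P_{\ell,\rho}$ with $\{x:\rho_\ell(x)=\rho\}$. The cells of each level partition $F$. Cells of different levels are treated as distinct objects.

For each cell $S$ of level $\ell$, pick any $y\in S$ and let $\operatorname{center}(S)$ be a facility attaining $r_\ell(y)$. Since $r_\ell(y)<2\rho(S)$, we have

$$f_{\operatorname{center}(S)}\le2w_\ell\,\rho(S),\qquad \operatorname{dist}(x,\operatorname{center}(S))\le3\rho(S)\quad\text{for all }x\in S.\tag{1}$$

The *route* of $x$ lists, in increasing order of level, the cells containing $x$ at those levels $\ell$ with $\ell=R$ or $\rho_{\ell+1}(x)>\rho_\ell(x)$. The route of a client $j$ is the route of $x_j$.

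**Observation 2.2.** The levels and scales of a route $S_1,\dots,S_h$ do not depend on the partitions. Moreover, $\rho(S_1)=\rho_0(x)$ and $2\rho(S_s)\le\rho(S_{s+1})\le\beta\rho(S_s)$.

*Proof.* The first statement holds by definition. The value $\rho_\ell(x)$ does not change across an omitted level. Hence $\rho(S_1)=\rho_0(x)$, and if $S_s$ has level $\ell<R$, then $\rho(S_{s+1})=\rho_{\ell+1}(x)>\rho_\ell(x)$. Both values are powers of two, and Observation 2.1 gives the upper bound. ∎

### 2.1. Invariant and Intuition

Every cell keeps a queue of clients. In a cell of level $\ell$, the clients in the first $w_{\ell+1}-1$ positions *hold a pass*, and the others *wait*. In particular, nobody holds a pass at level $R$.

**Invariant 2.3.** Each client belongs to exactly the queues of a nonempty prefix $S_1,\dots,S_s$ of its route. It holds a pass in $S_1,\dots,S_{s-1}$, waits in $S_s$, and is assigned to $\operatorname{center}(S_s)$.

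The number of passes balances the two kinds of cost. A cell uses its facility only if at least $w_{\ell+1}$ clients have reached it, which controls the opening cost. Fewer than $w_{\ell+1}$ clients go beyond it, which controls the connection cost.

### 2.2. Two Families of Partitions

For Euclidean spaces we use the following result.

**Lemma 2.4** (Charikar et al., 1998). *There is $K=O(\sqrt{\log m})$, with $K\ge1$, such that the following holds for every $m$-point Euclidean set $F$ and every $\rho>0$. In expected polynomial time, one can sample a partition of $F$ into parts of diameter at most $\rho$ that separates each pair $x,y$ with probability at most $K\operatorname{dist}(x,y)/\rho$.*

Charikar et al. prove this with $K=O(\sqrt d)$ in $\mathbb R^d$. The stated form follows by first embedding $F$ in dimension $O(\log m)$ with distortion $2$, using the Johnson–Lindenstrauss lemma. For part 2 of Theorem 1.2, we sample all partitions $\mathcal P_{\ell,\rho}$ independently from Lemma 2.4.

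For $o\in F$, let $I(o)$ be the set of indices $(\ell,\rho)$ of our partitions that satisfy

$$\tfrac49\,r_\ell(o)<\rho\le\tfrac43\,r_\ell(o).$$

This interval contains at most two powers of two, so $|I(o)|\le2(R+1)$. For part 1 of Theorem 1.2 we use the next lemma, which is proved in Appendix B.

**Lemma 2.5.** *For every metric and every $K\ge1$, one can find the partitions $\mathcal P_{\ell,\rho}$ in expected polynomial time so that every $o\in F$ satisfies*

$$\nu(o):=\sum_{(\ell,\rho)\in I(o)}\big|\{P\in\mathcal P_{\ell,\rho}:\operatorname{dist}(o,P)\le\rho/(4K)\}\big|=O\big(m^{1/K}(R+\log m)\big).$$

### 2.3. Handling an Update

**Basic Data Structures.** We precompute all routes and centers. Each queue is stored as two doubly linked lists, one for pass holders and one for waiting clients, together with their lengths. A client keeps pointers to its entries, and a facility counts the clients it serves.

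**The subroutine** ADVANCE$(j)$. Append $j$ to the queue of the first cell $S$ on its route that it has not yet entered. If $j$ holds a pass in $S$, repeat this step. Otherwise, set $\sigma(j)\leftarrow\operatorname{center}(S)$ and stop.

**Handling the insertion of a client $j$.** Compute $x_j$ and call ADVANCE$(j)$.

**Handling the deletion of a client $j$.** Remove $j$ from all its queues. In each queue where $j$ held a pass, the first waiting client, if there is one, now holds a pass. Call ADVANCE on these clients, in increasing order of the level at which they gained the pass.

**Lemma 2.6.** *The algorithm maintains Invariant 2.3 and satisfies the recourse and time bounds of Theorem 1.2.*

*Proof.* ADVANCE stops at level $R$ at the latest. Appending to a queue does not affect the clients already in it. Each call therefore restores the invariant for one client and breaks it for none.

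A deleted client held at most $R$ passes, so a deletion makes at most $R$ calls. Each call takes $O(R+1)$ time. Finally, every reassignment moves a client strictly forward on a route with at most $R+1$ cells. ∎

**Observation 2.7.** For a fixed sequence of updates and points $x_j$, the queues of levels below $\ell$ are determined by the partitions of levels below $\ell$.

*Proof.* A client leaves a queue only when it is deleted. Whether it enters a queue, and in what order, depends only on the updates and on the passes given out at lower levels. ∎

### 2.4. Analysis: Proof of Theorem 1.2

Fix a time and an optimal solution at that time. Let $F^\star$ be its set of open facilities, with total opening cost $f(F^\star)$, and let $o_j$ be the facility serving $j$. Write $\delta_j=\operatorname{dist}(x_j,o_j)$ and $C^\star=\sum_j\delta_j$. Then $f(F^\star)+C^\star=O(\mathrm{OPT})$.

The *front* of a cell of level $\ell$ consists of the clients in the first $w_{\ell+1}$ positions of its queue. For each cell $S$ and each client $j$ in its front, we create a *charge* $(j,S)$ of value $\beta\rho(S)$. Let $\Phi$ be the total value of all charges.

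**Lemma 2.8.** *With each client $j$ located at $x_j$, our solution costs at most $3C^\star+3\beta f(F^\star)+5\Phi$.*

*Proof.* If a client waits in a cell $S$ of level $\ell$, then the front of $S$ is full, and its charges total $w_{\ell+1}\beta\rho(S)=w_\ell\rho(S)$. By (1), our opening cost is at most $2\Phi$.

Suppose that $j$ waits in the cell $S_s$ of its route. If $s\ge2$, then $j$ lies in the front of $S_{s-1}$, and it pays at most $3\rho(S_s)\le3\beta\rho(S_{s-1})$. These clients pay at most $3\Phi$ in total.

If $s=1$, then $j$ pays at most $3\rho_0(x_j)\le3(\delta_j+f_{o_j}/w_0)$. Each optimal facility serves at most $n\le\beta w_0$ clients, so these payments total at most $3C^\star+3\beta f(F^\star)$. ∎

Let $K$ be the parameter of the partitions in use. Call a charge $(j,S)$ *far* if $\rho(S)<4K\delta_j$, and *near* otherwise. The scales at least double along a route, so

$$\text{the far charges total at most }8K\beta C^\star.\tag{2}$$

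**Claim 2.9.** If $(j,S)$ is a near charge and $S$ has level $\ell$ and scale $\rho$, then $(\ell,\rho)\in I(o_j)$. Moreover, all charges of the cell $S$ together total at most $\frac43f_{o_j}$.

*Proof.* We have $\delta_j\le\rho/4$ and $\rho\le r_\ell(x_j)<2\rho$. Observation 2.1 gives $\frac34\rho\le r_\ell(o_j)<\frac94\rho$, which is the first statement. The charges of $S$ total at most $w_\ell\rho\le\frac43w_\ell r_\ell(o_j)\le\frac43f_{o_j}$. ∎

**General metrics.** If $(j,S)$ is near, then $S$ lies in one of the parts counted by $\nu(o_j)$. Each such part defines at most one cell. By (2) and Claim 2.9,

$$\Phi\le8K\beta C^\star+\tfrac43\sum_{o\in F^\star}\nu(o)f_o.$$

Lemmas 2.5 and 2.8 now give part 1. Once the partitions are fixed, this argument holds for every update sequence, so the adversary may be adaptive.

**Euclidean spaces.** Fix the updates and the points $x_j$, which are independent of the partitions. Call a near charge $(j,S)$ *cut* if the partition defining $S$ separates $x_j$ from $o_j$.

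If a near charge is not cut, its cell is determined by $o_j$ and an index in $I(o_j)$. By Claim 2.9, these charges total at most $\frac83(R+1)f(F^\star)$.

To bound the cut charges, fix a client $j$ with route $S_1,\dots,S_h$. The scales $a_s=\rho(S_s)$ are deterministic by Observation 2.2. Let $V_s$ be the event that $j$ is in the queue of $S_s$, and let $y_s$ be the probability that $j$ is in its front.

The event $V_s$ says that $j$ holds a pass in every earlier cell of its route. Hence $\Pr[V_s]\le y_{s-1}$ for $s\ge2$. By Observation 2.7, $V_s$ is also independent of the partition defining $S_s$. For an index $s$ with $a_s\ge4K\delta_j$, the expected cut charge of $j$ in $S_s$ is therefore at most

$$\beta a_s\cdot\Pr[V_s]\cdot\frac{K\delta_j}{a_s}=\beta K\delta_j\Pr[V_s].$$

For the first such index, this is at most $\beta K\delta_j$. For every later one we have $K\delta_j\le a_{s-1}/4$, so it is at most $\frac14\beta a_{s-1}y_{s-1}$. This is one quarter of the expected charge of $j$ in $S_{s-1}$. Summing over $s$ and $j$, the cut charges have expected total at most $\beta KC^\star+\frac14\mathbb E[\Phi]$.

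Adding the three kinds of charges, we obtain

$$\mathbb E[\Phi]\le9K\beta C^\star+\tfrac83(R+1)f(F^\star)+\tfrac14\mathbb E[\Phi].$$

Thus $\mathbb E[\Phi]\le12K\beta C^\star+4(R+1)f(F^\star)$. Lemma 2.8 gives part 2, and Lemma 2.6 completes the proof of Theorem 1.2. ∎

## 3. Our Lower Bounds

We use two constructions, both with unit opening costs. The first keeps old clients in place while new ones come and go. The second repeatedly thins out the population.

### 3.1. Long Update Sequences: Proof of Theorem 1.1

Fix integers $k\ge1$, $b\ge2$ and $B_0,\dots,B_{k-1}\ge1$, and let $\lambda=4b^2$. For a string $u\in\{1,\dots,b\}^t$ with $0\le t\le k$, define the point $p_u=\sum_{s=1}^tu_s\lambda^{-s}$ on the line. The facilities are the $b^k$ points $p_v$ with $|v|=k$, and we identify them with their strings.

If a facility $v$ extends a string $u$ of length $t$, then $0\le p_v-p_u\le2b\lambda^{-t-1}$. Otherwise, they first differ at a position $s\le t$, and

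$$|p_v-p_u|\ge\lambda^{-s}-2b\lambda^{-s-1}\ge\tfrac12\lambda^{-t}.\tag{3}$$

The update sequence is generated by calling the following procedure on the empty string.

**The procedure** VISIT$(u)$, where $t=|u|$.

1. Insert a *group of depth $t$*, consisting of $2\lambda^t$ new clients at $p_u$.
2. If $t=k$, declare a *checkpoint*. Otherwise, perform $B_t$ *rounds*, each of which calls VISIT$(u1),\dots,$ VISIT$(ub)$.
3. Delete the group inserted in step 1.

At most $4\lambda^k$ clients are present at once. If $\tau_t$ denotes the number of updates in a call of depth $t$, then

$$\tau_k=4\lambda^k,\qquad\tau_t=4\lambda^t+bB_t\tau_{t+1}\le2bB_t\tau_{t+1}.\tag{4}$$

**Lemma 3.1.** *Suppose that a $\gamma$-approximate algorithm, which may know the entire sequence, reassigns each client of depth $t<k$ at most $B_t/b$ times in expectation. Then*

$$\gamma\ge\frac{k+1-2k/b}{1+k/b}.$$

*Proof.* At a checkpoint in VISIT$(v)$, one group is present for each prefix of $v$. Opening only $v$ shows that

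$$\mathrm{OPT}\le1+\sum_{t<k}2\lambda^t\cdot2b\lambda^{-t-1}=1+k/b.$$

Choose a checkpoint uniformly at random, and let $v$ be its string. For each $t\in\{0,\dots,k\}$, choose a uniformly random client $j_t$ from the present group of depth $t$. Let $L_t$ be the length of the longest common prefix of $v$ and $\sigma(j_t)$.

The clients $j_t$ with $L_t=t$ use distinct facilities. Hence the expected opening cost is at least $\sum_t\Pr[L_t=t]$. By (3), the expected connection cost of the group of depth $t$ is at least $\Pr[L_t<t]$. The expected total cost is therefore at least

$$k+1-\sum_{t<k}\Pr[L_t>t].$$

Fix $t<k$, and condition on $j_t$ and on the call VISIT$(u)$ that inserted it. All calls of a given depth contain equally many checkpoints. So the round and the child of $u$ containing our checkpoint are uniform and independent of each other and of the algorithm's coins.

The probability that $j_t$ is reassigned during this round is at most $(B_t/b)/B_t=1/b$. In a round where $j_t$ is not reassigned, its facility extends at most one of the $b$ children of $u$. Thus $\Pr[L_t>t]\le2/b$, and the lemma follows. ∎

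**Proof of Theorem 1.1.** Since $\gamma<k+1$, we can choose a constant $b$ for which the fraction in Lemma 3.1 exceeds $\gamma$. Set every $B_t$ to $B=\lfloor(T/4)^{1/k}/(2b\lambda)\rfloor$. By (4), there are at most $4(2b\lambda B)^k\le T$ updates, and the instance has constant size. By Lemma 3.1, some client is reassigned more than $B/b=\Omega(T^{1/k})$ times in expectation.

For the upper bound, apply Lemma A.1 with $\varepsilon=\gamma/k-1$ to the algorithm that recomputes an optimal solution after every update. ∎

### 3.2. Small Budgets: Proof of Theorem 1.3

**Lemma 3.2.** *On Euclidean instances of size $N$, every $\gamma$-approximate algorithm with lifetime recourse $R$ satisfies*

$$\gamma\ge\frac{N^{1/(R+2)}}{3(R+2)^3}.$$

*Proof.* Let $b=\lfloor(N/2)^{1/(R+2)}\rfloor$. If $b<2$, the claimed bound is below $1$. Otherwise $b\ge N^{1/(R+2)}/3$, and it suffices to prove $\gamma\ge b/(R+2)^3$.

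Let $h=R+1$ and $M_t=b^{h+1-t}$. The facilities are the leaves of a complete $b$-ary tree of height $h$. Two leaves whose lowest common ancestor has height $t\ge1$ are at distance $1/M_t$. These distances increase with $t$, so they are Euclidean: give each tree edge its own orthogonal direction and a suitable length depending on its height.

We generate a random input by calling BUILD on the root.

- If $v$ is a leaf, BUILD$(v)$ inserts $M_0$ clients at $v$.
- If $v$ has height $t\ge1$, BUILD$(v)$ processes the children $u$ of $v$ in turn. It calls BUILD$(u)$, and then deletes all but a uniformly random set of $M_t/b$ of the clients below $u$.

The end of BUILD$(v)$ is the *checkpoint* of $v$. If $v$ has height $t$, exactly $M_t$ clients lie below it at that moment. There are $b^h\le N$ facilities, and at most $\sum_tM_t\le2b^{R+2}\le N$ clients at any time.

At the checkpoint of $v$, consider opening a single leaf below $v$. The clients below $v$ pay at most $1$ in total, and nothing if $t=0$. For each $s>t$, at most $M_s$ other clients are at distance $1/M_s$. Hence $\mathrm{OPT}\le h+1=R+2$.

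Call a client below $v$ *misplaced* at this checkpoint unless $v$ is the lowest common ancestor of the client and its facility. There are two kinds of misplaced clients.

- A client assigned outside the subtree of $v$ pays at least $1/M_{t+1}=b/M_t$.
- A client assigned inside the subtree of its own child of $v$ witnesses an open facility there. That subtree contains $M_t/b$ clients, so each can be given a share $b/M_t$ of the opening cost.

The algorithm's cost is thus at least $b$ times the fraction of clients below $v$ that are misplaced. This fraction has expectation at most $\gamma(R+2)/b$.

Let $j$ be a uniformly random client present at the checkpoint of the root. Given the history up to the checkpoint of $v$, each client below $v$ turns out to be $j$ with the same probability $b^{t-h}/M_t$. There are $b^{h-t}$ nodes of height $t$. So $j$ is misplaced at its ancestor of height $t$ with probability at most $\gamma(R+2)/b$.

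If $j$ is misplaced at none of its $R+2$ ancestors, counting its own leaf, then it uses $R+2$ distinct facilities. Taking the expectation of its number of reassignments gives

$$R\ge(R+1)\Big(1-\frac{\gamma(R+2)^2}{b}\Big).$$

This implies $\gamma\ge b/(R+2)^3$. ∎

**Proof of Theorem 1.3.** For part 1, let $k$ be the largest integer with $4(16k^2)^k\le N$, so that $k=\Theta(\log N/\log\log N)$. Use the construction of Section 3.1 with $b=2k$. Replacing $g$ by its running maximum, we may assume that it is nondecreasing.

Choose $B_{k-1},\dots,B_0$ in this order so that $g(2bB_t\tau_{t+1})\le B_t/b$. This is possible because $g(\tau)=o(\tau)$ and $\tau_{t+1}$ is already fixed. By (4), an algorithm with guarantee $g$ satisfies the hypothesis of Lemma 3.1. Its ratio is therefore at least $2k/3$, which exceeds $\gamma$ if $c_1$ is small enough.

For part 2, take $R=\lceil4\log N/\log\gamma\rceil$ in part 2 of Theorem 1.2. The ratio is $O(\gamma^{1/4}\sqrt{\log N}+\log N/\log\gamma)$. For large $N$, the first term is $o(\gamma)$ and the second is $O(\gamma/c_2)$. So the ratio is at most $\gamma$ if $c_2$ is large enough.

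For the matching lower bound, we may assume that $R+2\le\log N$. Lemma 3.2 then gives $N^{1/(R+2)}\le3\gamma\log^3N\le\gamma^5$, and so $R+2\ge\log N/(5\log\gamma)$.

Part 3 follows from Lemma 3.2 and part 1 of Theorem 1.2 with $K=2(R+2)$. ∎

## 4. Discussion and Open Problems

Small recourse per update does not protect individual clients. Every constant-factor algorithm can be forced to move some client polynomially often. At ratio $\Theta(\log N/\log\log N)$ in Euclidean spaces, the optimal lifetime recourse drops from unbounded to $\Theta(\log N/\log\log N)$.

We leave two questions open. First, for general metrics or adaptive adversaries, our ratio with polylogarithmic lifetime recourse is $O(\log N)$, a factor $\log\log N$ above the lower bound. Which is the truth? Second, a polynomial-time version of Theorem 1.1 multiplies the ratio by the static approximation factor. Can this loss be made additive?

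## A. Bounding the Lifetime Recourse of a Given Algorithm

**Lemma A.1.** *Let $\mathcal A$ be a dynamic $\alpha$-approximate algorithm, let $k\ge1$ be an integer, and let $0\le\varepsilon\le1$. There is a $(1+\varepsilon)k\alpha$-approximate algorithm with lifetime recourse at most $kn\lceil T^{1/k}\rceil$. If $\varepsilon>0$, its lifetime recourse is also $O(kT^{1/k}\varepsilon^{-1}\log N)$.*

*The algorithm runs $k$ copies of $\mathcal A$ on at most $2kT$ updates in total. For each update or reassignment in these copies, it makes $O(1)$ amortized changes to its solution and performs $O(1)$ amortized further operations and distance evaluations.*

*Proof.* Let $B=\lceil T^{1/k}\rceil$. We divide the clients into blocks $0,\dots,k-1$, each with its own copy of $\mathcal A$. Each block also has a *published* assignment, and we output the union of these assignments. To *refresh* a block is to overwrite its published assignment with that of its copy.

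At the $t$-th insertion, let $i\le k-1$ be the largest index such that $B^i$ divides $t$. We put the new client and all clients of lower blocks into block $i$, and then refresh it. Call this a *merge into block $i$*. After a deletion, we refresh the affected block if its published cost exceeds $1+\varepsilon$ times the cost of its copy.

The optimum for a subset of the clients is at most $\mathrm{OPT}$. Each block therefore has published cost at most $(1+\varepsilon)\alpha\,\mathrm{OPT}$, which proves the ratio.

A client never returns to a lower block. Merges into block $i$ occur only at multiples of $B^i$. If $i<k-1$, the block is emptied at every multiple of $B^{i+1}$. If $i=k-1$, there are at most $T/B^{k-1}\le B$ such merges. Thus each client takes part in at most $kB$ merges.

From one of these merges to the next, or after the last one, the client's block only loses clients. It is therefore refreshed at most $n-1$ times while the client remains in it. During this period its published cost never increases, and each refresh divides that cost by more than $1+\varepsilon$. The cost of a nonempty block lies between $1/\mathrm{poly}(N)$ and $\mathrm{poly}(N)$. For $\varepsilon>0$, there are hence $O(\varepsilon^{-1}\log N)$ refreshes in the period. This proves both lifetime bounds.

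Each client enters and leaves at most $k$ copies, which gives at most $2kT$ updates. For each block, we maintain both costs incrementally, and we list the clients that its copy has inserted or reassigned since the last refresh. A refresh processes only this list, so its work and its changes can be charged to those events. ∎

## B. Missing Proof from Section 2.2: Proof of Lemma 2.5

Let every $z\in F$ draw an independent exponential variable $E_z$ of rate $\mu$. Assign each $x\in F$ to the point $z$ minimizing $\operatorname{dist}(x,z)-E_z$, and group the points by this choice. Miller et al. (2015, Lemma 2.2) show that, for every integer $t\ge0$, a ball of radius $r$ around a point of $F$ meets more than $t$ parts with probability at most $(1-e^{-2r\mu})^t$.

To sample $\mathcal P_{\ell,\rho}$, take $\mu=2\ln(2m)/\rho$. With probability at least $1/2$, every $E_z$ is at most $\rho/2$, and we resample until this happens. A point $x$ assigned to $z$ then satisfies $\operatorname{dist}(x,z)\le E_z-E_x\le\rho/2$. So all parts have diameter at most $\rho$.

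Fix $o\in F$, let $X\ge1$ be the number of parts within distance $\rho/(4K)$ of $o$, and put $p=(2m)^{-1/K}$. The resampling at most doubles any probability, so $\Pr[X>t]\le2(1-p)^t\le2e^{-pt}$. It follows that

$$\mathbb E\big[e^{pX/2}\big]=e^{p/2}+(e^{p/2}-1)\sum_{t\ge1}e^{pt/2}\Pr[X>t]\le e^{p/2}+2\le4.$$

We sample all partitions independently. Then $\nu(o)$ is a sum of at most $2(R+1)$ independent variables of this kind, and Markov's inequality gives $\Pr[\nu(o)>t]\le16^{R+1}e^{-pt/2}$. This bound equals $1/(2m)$ for

$$t=\frac2p\big((R+1)\ln16+\ln(2m)\big)=O\big(m^{1/K}(R+\log m)\big).$$

With probability at least $1/2$, we therefore have $\nu(o)\le t$ for all $o\in F$. This condition can be checked in polynomial time, and we repeat the construction until it holds. ∎
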